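\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ev}{\mathcal{E}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\title{Coalescent-based species tree estimation:\\
a short proof of the data requirement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The genes of a genome need not share the history of the species that carry
them, and a short gene reveals little about its own history. Dasarathy,
Mossel, Nowak and Roch showed that, under the multispecies coalescent with
Jukes--Cantor substitutions and no molecular clock, a rooted species tree
with shortest internal branch $f$ can nevertheless be recovered efficiently
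from $\max\{1/f,\,1/(f^2\sqrt k)\}$ genes of length $k$, up to logarithmic
factors, when $k$ is at least a power of $1/f$.

We give a short, self-contained proof of this data requirement by means of a
simpler estimator, which weights each gene by a power of a pairwise
similarity. Unequal lineage rates cancel from such weights. The analysis
consists of one computation with the three-lineage coalescent and one
second-moment bound. It loses no logarithmic factor and applies to every
$k\ge2$.
\end{abstract}

\section{Introduction}

Species phylogenies are now routinely inferred from many genes at once. Two
layers of randomness separate such data from the phylogeny. Each gene has its
own genealogy, which may disagree with the species tree because of incomplete
lineage sorting~\cite{Mad}; the standard model for this is the multispecies
coalescent~\cite{RY}. The genealogy is in turn seen only through the
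substitutions in a sequence of limited length.

How many genes $m$ of length $k$ does it take to resolve a branch of length
$f$? Order $1/f$ suffices when genes are very long~\cite{MR10}, and order
$1/f^2$ suffices for the unrooted tree at any length~\cite{DNR}. Under a
molecular clock, Mossel and Roch~\cite{MR17} found the intermediate rate
$1/(f^2\sqrt k)$, which they attained with a quantile test.

The closest earlier work is that of Dasarathy, Mossel, Nowak and
Roch~\cite{DMNR}, who removed the clock. Theirs is the only proof of this
result that we know. They select genes of a prescribed topology through
empirical quantiles, estimate differences of root-to-leaf distances, and add
noise to the sequences so as to imitate a clock. They then show that the
quantile test survives the remaining error, using the Berry--Esseen theorem
and perturbation bounds for mixtures of binomials.

Here we obtain the same guarantee from a few weighted averages. There is no
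selection of genes, no quantile and no reduction to the clock case, and
Chebyshev's inequality is the only deviation bound that the main theorem
needs. The proof also removes the logarithmic factors and the growth
condition on $k$, the latter being an open problem
in~\cite[Section~4]{DMNR}.

Section~\ref{sec:back} states the result and Section~\ref{sec:ideas} explains
the test. Sections~\ref{sec:model}--\ref{sec:sample} contain the complete
proof.

\section{Background and main results}\label{sec:back}

\subsection{Basic definitions}

The model is that of~\cite{DMNR}.

\paragraph{Species phylogeny and gene trees}
A species phylogeny $S$ is a rooted binary tree with $n\ge3$ labelled leaves.
Each edge $e$ is a population with a length $\tau_e$, in coalescent units,
and a mutation rate $\mu_e$. Above the root is a population of infinite
length with its own rate. For vertices $x,y$, let $\mu_{xy}$ be the sum of
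$\tau_e\mu_e$ along the path between them.

A gene tree $G$ is drawn by following one lineage from each leaf backwards in
time, any two lineages in the same population merging at rate~$1$. The gene
distance $\delta_{xy}$ is the length of the path from $x$ to $y$ in $G$,
where time spent in population $e$ is multiplied by $\mu_e$. We call
\[
\rho_{xy}=e^{-4\delta_{xy}/3}
\]
the \emph{similarity} of $x$ and $y$.

\paragraph{Sequence data}
In the MSC-JC$(m,k)$ process, $m$ independent genes each receive a gene tree
and then $k$ sites, which evolve independently on that tree under the
Jukes--Cantor model. We observe the nucleotides at the leaves. All that we
use about substitutions is that, given $G$, the sites are independent and
leaves $x,y$ differ at each site with probability $\frac34(1-\rho_{xy})$.

A rooted tree is determined by its rooted triples~\cite{SS}, so we fix three
leaves $\{1,2,3\}$. The topology in which $x$ and $y$ are siblings is written
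$xy|z$.

\subsection{Main result}

\begin{framed}
\noindent\textbf{Algorithm 1 (Weighted triplet test).}
The input is the data and an integer $\ell\ge1$ with $2\ell^2\le k$.
\begin{enumerate}
\item Fix disjoint sets of sites: $B_0$ of size $\ell^2$, and
$B_1,\dots,B_\ell$ of size $\ell$ each.
\item Let $\widehat\rho^{\,i}_{xy}(B)$ be $1$ minus $\frac43$ times the
fraction of sites in $B$ at which $x$ and $y$ differ in gene $i$. Put
\[
X^i_{xy}=\widehat\rho^{\,i}_{xy}(B_0),\qquad
W^i_{xy}=\prod_{j=1}^{\ell}\widehat\rho^{\,i}_{xy}(B_j).
\]
\item For each ordering $(x,y,z)$ of $\{1,2,3\}$ compute
\[
\widehat a_{xy}=\frac{\sum_i W^i_{xy}X^i_{xy}}{\sum_i W^i_{xy}},\qquad
\widehat b_{xz}=\frac{\sum_i W^i_{xz}X^i_{xy}}{\sum_i W^i_{xz}X^i_{zy}},\qquad
\widehat s_{xyz}=\widehat a_{xy}-\widehat b_{xz}\,\widehat a_{zy}.
\]
A ratio with zero denominator is set to $0$.
\end{enumerate}
\textbf{Return} $xy|z$ for an ordering that maximizes $\widehat s_{xyz}$.
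\end{framed}

The algorithm takes $O(mk)$ arithmetic operations. We write $\vee$ and
$\wedge$ for maximum and minimum.

\begin{theorem}[Data requirement]\label{thm:main}
Let $S$ have mutation rates in $(\mu_L,\mu_U)$, leaf-edge lengths in
$(f',g')$ and internal-edge lengths in $(f,g)$. There is a constant $C_1$,
depending only on $\mu_L,\mu_U,g,g',n$, with the following property. If
$k\ge2$ and
\begin{equation}\label{eq:main}
m\ \ge\ C_1\left(\frac1f\vee\frac1{\sqrt k\,f^2}\right),
\end{equation}
then Algorithm~1, run on MSC-JC$(m,k)$ data with
$\ell=\lfloor\sqrt{k/2}\rfloor\wedge\lceil1/f\rceil$, returns the rooted
topology of $S$ on $\{1,2,3\}$ with probability at least $95\%$.
\end{theorem}

\noindent One argument covers both regimes.
\begin{itemize}
\item \textbf{Long sequences.} If $k\ge f^{-2}$, order $1/f$ genes suffice.
\item \textbf{Short sequences.} If $2\le k\le f^{-2}$, order
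$1/(f^2\sqrt k)$ genes suffice.
\end{itemize}

Theorem~1 of~\cite{DMNR} asserts this conclusion for the same class of trees,
with extra factors $\mathrm{poly}(\log f^{-1})$ in~\eqref{eq:main} and with
$k$ at least a power of $1/f$. It is phrased in terms of the algorithm of
that paper. We prove the data requirement with Algorithm~1 in its place and
claim no guarantee for the earlier algorithm (see
Remark~\ref{rem:windows}). Knowledge of $f$ is not essential
(Remark~\ref{rem:extras}).

\subsection{Proof idea and further results}

Each score $\widehat s_{xyz}$ estimates a number $s_{xyz}$ determined by the
law of the gene distances. Let $\tau>f$ be the length of the internal branch
of the triple. Proposition~\ref{prop:gap} shows that $s_{xyz}$ is at least of
order $\tau$ if $xy|z$ is correct, and is at most $0$ otherwise.
Proposition~\ref{prop:sample} shows that the estimates resolve this gap once
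$m$ is large compared with $\ell$ and $1/(\ell\tau^2)$. The theorem follows
by choosing $\ell$.

For $\ell=1$ the numbers $s_{xyz}$ depend only on the joint law of two sites
of one gene. That law therefore identifies the rooted species tree. In
particular so does the law of the unrooted weighted gene tree, which
is~\cite[Theorem~3]{DMNR}.

\section{Key ideas in the weighted test}\label{sec:ideas}

From now on the true topology is $12|3$. Let $r$ be the most recent common
ancestor of $\{1,2,3\}$ in $S$, and let $\tau\in(f,ng)$ be the coalescent
length of the path from $r$ to the most recent common ancestor of $\{1,2\}$.
The letters $c,C$ denote positive constants that depend only on
$\mu_L,\mu_U,g,g',n$ and may change at each occurrence.

\subsection{The expected version}

The similarity factors as $\rho_{xy}=h_xh_yu_{xy}$. Here
$h_x=e^{-4\mu_{rx}/3}$ is an unknown constant and $u_{xy}$ is a decreasing
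function, the same for all pairs, of the time at which $x$ and $y$ coalesce.
Without a clock the $h_x$ differ, so a common threshold on similarities has a
different meaning for each pair.
\begin{quote}
\textbf{Key idea 1: Weight the genes by a power of the similarity. The
factors $h_x$ cancel when the weights are normalized.}
\end{quote}
For a function $Y$ of the gene tree, define
\[
\av{Y}{xy}=\frac{\E[\rho_{xy}^\ell Y]}{\E[\rho_{xy}^\ell]}
=\frac{\E[u_{xy}^\ell Y]}{\E[u_{xy}^\ell]}.
\]
This average is dominated by the fraction $1/\ell$ of genes in which $x$ and
$y$ coalesce earliest, the genes that the quantile test of~\cite{MR17}
singles out. (Higher moments under the coalescent also appear, for
identifiability, in~\cite{DS}.) Algorithm~1 estimates
\[
a_{xy}=\av{\rho_{xy}}{xy},\qquad
b_{xz}=\frac{\av{\rho_{xy}}{xz}}{\av{\rho_{zy}}{xz}},\qquad
s_{xyz}=a_{xy}-b_{xz}\,a_{zy}.
\]

To compare $a_{xy}$ with $a_{zy}$ one should multiply the latter by
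$h_x/h_z$, a multiplicative form of the Farris transform~\cite{SS}. As
observed in~\cite{DMNR}, this correction can be read from genes in which $x$
and $z$ coalesce first, since there $\rho_{xy}/\rho_{zy}=h_x/h_z$. Our weight
only favors such genes, so $b_{xz}$ is a biased version of $h_x/h_z$.
\begin{quote}
\textbf{Key idea 2: The bias need not be removed. It has the same form as the
signal and is smaller by a constant factor.}
\end{quote}

\begin{proposition}[Expected version of the test]\label{prop:gap}
For every $\ell\ge1$ we have $s_{123},s_{213}\ge c\tau$, and the other four
scores are at most $0$.
\end{proposition}

\subsection{The sample version}

\begin{quote}
\textbf{Key idea 3: A product of $\ell$ averages, each over $\ell$ fresh
sites, estimates $\rho_{xy}^\ell$ without bias, and with bounded relative
variance on the genes that matter.}
\end{quote}
This uses $\ell^2$ sites, which explains the $\sqrt k$ in~\eqref{eq:main}.
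Estimating a power by a product is classical; see e.g.~\cite{TKV}. The use of
separate sites to choose genes and to measure them comes from~\cite{DMNR},
and averaging over genes before any nonlinear step comes from~\cite{DNR}.

\begin{proposition}[Sample version of the test]\label{prop:sample}
Let $\theta$ be one of the $a_{xy}$ or $b_{xz}$ and let $\widehat\theta$ be
its estimate. Then $0<\theta\le C$ and, for $0<\eta\le1$,
\[
\P\bigl[\,|\widehat\theta-\theta|>\eta\tau\,\bigr]
\le\frac{C}{\eta^2}\left(\frac{\ell}{m}+\frac1{\ell m\tau^2}\right).
\]
\end{proposition}

\section{Concluding remarks}

Two of the questions raised in~\cite{DMNR} are not addressed here.
\begin{enumerate}
\item We treat $n$ as a constant and do not optimize the dependence on the
depth of $S$.
\item The factors $h_x$ cancel because all genes share them. The argument
does not cover rates that vary from gene to gene.
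\end{enumerate}

\appendix

\section{Model: three lineages}\label{sec:model}

\paragraph{Coalescence times}
The lineages of $1,2,3$ can meet only on the path of $S$ that leads upwards
from the common ancestor of $1$ and $2$. Parametrize this path by coalescent
time $t\in[-\tau,\infty)$, with $r$ at time $0$, and let $t_{xy}$ be the time
at which $x$ and $y$ coalesce. The following facts are immediate from the
definition of the coalescent.
\begin{enumerate}
\item[(F1)] The waiting times $T_{12}=t_{12}+\tau$, $T_{13}=t_{13}$ and
$T_{23}=t_{23}$ are each $\mathrm{Exp}(1)$. The joint law of the $t_{xy}$ is
unchanged when $1$ and $2$ are swapped.
\item[(F2)] The two largest of $t_{12},t_{13},t_{23}$ are equal.
\item[(F3)] The event $\ev=\{t_{12}<0\}$ has probability $p=1-e^{-\tau}$, so
$c\tau\le p\le\tau$ and $1-p\ge c$. Given $\ev$, the time $t_{13}=t_{23}$ is
$\mathrm{Exp}(1)$ and independent of $t_{12}$. Given $\ev^c$, three
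exchangeable lineages are present at time $0$ and each $t_{xy}$ is
$\mathrm{Exp}(1)$.
\end{enumerate}

\paragraph{Similarities}
Let $\mu(t)$ be the mutation rate at time $t$ on the path and put
$\varphi(t)=\exp(-\frac83\int_0^t\mu)$. This function is decreasing and
$C$-Lipschitz on $[-\tau,\infty)$, and
\begin{equation}\label{eq:phi}
e^{-Ct}\le\varphi(t)\le e^{-ct}\quad(t\ge0),\qquad
\varphi(t)\ge1+c|t|\quad(t\le0).
\end{equation}
Since $\delta_{xy}=\mu_{rx}+\mu_{ry}+2\int_0^{t_{xy}}\mu$, whatever the sign
of $t_{xy}$,
\begin{equation}\label{eq:factor}
\rho_{xy}=h_xh_yu_{xy},\qquad u_{xy}=\varphi(t_{xy}),\qquad
h_x=e^{-4\mu_{rx}/3}\in[c,1].
\end{equation}
Also $\delta_{xy}-\mu_{xy}$ lies between $2\mu_LT_{xy}$ and $2\mu_UT_{xy}$,
so
\begin{equation}\label{eq:wait}
e^{-CT_{xy}}\le\rho_{xy}/\lambda_{xy}\le e^{-cT_{xy}},\qquad
\lambda_{xy}=e^{-4\mu_{xy}/3}\in[c,1].
\end{equation}

\paragraph{An integral}
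For $T\sim\mathrm{Exp}(1)$, a constant $\gamma\in[c,C]$, $j\in\{0,1,2\}$ and
$\ell\ge1$,
\begin{equation}\label{eq:int}
c\,\ell^{-j-1}\le\E\bigl[T^je^{-\gamma\ell T}\bigr]
\le\E\bigl[T^je^{-\gamma\ell(T\wedge1)}\bigr]\le C\ell^{-j-1}.
\end{equation}
Indeed, the first expectation is $j!/(1+\gamma\ell)^{j+1}$ and the second
exceeds it by at most $j!\,e^{-\gamma\ell}$.

\section{Main theorem: proof}\label{sec:mainproof}

\begin{proof}[Proof (Theorem~\ref{thm:main})]
Suppose that the three $\widehat a_{xy}$ and the six $\widehat b_{xz}$ are all
within $\eta\tau$ of their targets. The targets and $\tau$ are at most $C$,
so $|\widehat s_{xyz}-s_{xyz}|\le C\eta\tau$ for every ordering. If $\eta$ is
a small enough constant, Proposition~\ref{prop:gap} forces the largest score
to be $\widehat s_{123}$ or $\widehat s_{213}$, and the output is correct. By
Proposition~\ref{prop:sample}, a union bound and $\tau>f$, there is a
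constant $C_0$ with
\begin{equation}\label{eq:error}
\P[\text{error}]\le C_0\left(\frac\ell m+\frac1{\ell mf^2}\right)
\qquad\text{whenever }2\ell^2\le k.
\end{equation}
The stated $\ell$ satisfies $\ell\le(1+g)/f$ and $1/\ell\le f\vee(3/\sqrt k)$.
Under~\eqref{eq:main} the error probability is therefore at most
$C_0(4+g)/C_1$. Take $C_1=20\,C_0(4+g)$.
\end{proof}

\begin{remark}[Unknown $f$, higher confidence]\label{rem:extras}
The choice $\ell=\lfloor\sqrt{k/2}\rfloor\wedge\lfloor m/(40C_0)\rfloor$ does
not involve $f$. For $m\ge40C_0$ it bounds~\eqref{eq:error} by
$\frac1{40}+\frac{3C_0}{m\sqrt kf^2}+\frac{80C_0^2}{m^2f^2}$, so the theorem
holds for it too, with a larger $C_1$. A majority vote over
$O(\log\varepsilon^{-1})$ disjoint batches of genes lowers the error
probability to $\varepsilon$, the dependence found
in~\cite[Proposition~3]{DMNR}.
\end{remark}

\begin{remark}[The earlier algorithm]\label{rem:windows}
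Algorithm~2 of~\cite{DMNR}, as printed, needs a modification when $g>\log2$.
With exact quantiles and no sequence noise, its selection step for the pair
$\{1,3\}$ keeps the genes with $t_{13}\le\log\frac32$ and with both $t_{23}$
and $t_{12}+\tau$ in $[\log3,\log6]$. By (F2) such a gene has
$t_{12}=t_{23}$, so none exists if $\tau>\log2$. The same holds for
$\{2,3\}$, and at least one of these two pairs is used. Nothing in our proof
depends on this observation.
\end{remark}

\section{Expected version of the test: proof}\label{sec:gap}

Let $u=\varphi(T)$ with $T\sim\mathrm{Exp}(1)$, and set
\[
N_j=\E[u^j],\qquad M=\frac{N_{\ell+1}}{N_\ell},\qquad
v=\E[u_{12}\mid\ev],\qquad
\kappa=\frac{\E[u_{13}^\ell u_{12}\mid\ev^c]}{N_\ell}.
\]

\begin{lemma}[Moment bounds]\label{lem:moments}
We have $N_\ell\le C/\ell$, \ $v-M\ge c(\tau+1/\ell)$ \ and \
$\kappa-N_{\ell+1}\ge c$.
\end{lemma}

\begin{proof}
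By~\eqref{eq:phi} and~\eqref{eq:int}, $N_\ell\le C/\ell$ and
\begin{equation}\label{eq:diff}
N_\ell-N_{\ell+1}=\E[u^{\ell+1}(u^{-1}-1)]
\ge c\,\E[Te^{-C\ell T}]\ge c/\ell^2 .
\end{equation}
Hence $1-M\ge c/\ell$. Given $\ev$, the time $t_{12}$ has a decreasing
density on $(-\tau,0)$, so $|t_{12}|$ has mean at least $\tau/2$. Thus
$v\ge1+c\tau$ by~\eqref{eq:phi}, which proves the second bound.

For the third, condition on $\ev^c$ and let $0\le t\le t'$. Lineage $1$ meets
no other lineage before time $t$ with probability at least $e^{-2t}$. It then
avoids lineage $3$ until time $t'$ with probability $e^{-(t'-t)}$. So
\[
\P[t_{12}>t,\ t_{13}>t'\mid\ev^c]\ge e^{-t}e^{-t'},
\]
and by exchangeability this holds for $t>t'$ as well. (This is quadrant
dependence in the sense of~\cite{Leh}.) Integrating against the positive
measures $-d\varphi(t)$ and $-d(\varphi^\ell)(t')$ on $(0,\infty)$ gives
\[
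\E[(1-u_{12})(1-u_{13}^\ell)\mid\ev^c]\ge(1-N_1)(1-N_\ell),
\]
that is, $\kappa\ge N_1$. Finally $N_1-N_{\ell+1}\ge N_1-N_2\ge c$,
by~\eqref{eq:diff} with $\ell=1$.
\end{proof}

\begin{proof}[Proof (Proposition~\ref{prop:gap})]
By (F1) and~\eqref{eq:factor}, $a_{13}=h_1h_3M$, $a_{23}=h_2h_3M$ and
$b_{12}=h_1/h_2$. Thus $s_{132}=0$. By definition
$s_{zyx}=-s_{xyz}/b_{xz}$, and leaves $1$ and $2$ play the same role. So it
suffices to prove $s_{123}\ge c\tau$. By~\eqref{eq:factor},
\begin{equation}\label{eq:score}
\frac{s_{123}}{h_1h_2}
=\av{u_{12}}{12}-M\,\frac{\av{u_{12}}{13}}{\av{u_{23}}{13}} .
\end{equation}
We evaluate both terms by conditioning on $\ev$ and using (F3).

\emph{The signal.} Let $A=\E[u_{12}^\ell\mid\ev]\ge1$. Increasing functions
of one random variable are nonnegatively correlated, so
$\E[u_{12}^{\ell+1}\mid\ev]\ge Av$. As $v>M$,
\[
\av{u_{12}}{12}\ge\frac{pAv+(1-p)N_\ell M}{pA+(1-p)N_\ell}
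\ge M+\frac{p(v-M)}{\alpha},\qquad \alpha=p+(1-p)N_\ell .
\]

\emph{The bias.} Given $\ev^c$, the variables $u_{13}^\ell u_{12}$ and
$u_{13}^\ell u_{23}$ have the same mean. Therefore
\[
M\,\frac{\av{u_{12}}{13}}{\av{u_{23}}{13}}
=M\,\frac{pv+(1-p)\kappa}{pM+(1-p)\kappa}
=M+\frac{p(v-M)}{\alpha'},\qquad \alpha'=p+(1-p)\frac{\kappa}{M}.
\]

\emph{Comparison.} By Lemma~\ref{lem:moments} and $M\le1$, we have
$\alpha'-\alpha=(1-p)(\kappa-N_{\ell+1})/M\ge c$. Since $\alpha\le1$, this
gives $\alpha'\ge(1+c)\alpha$. The lemma also gives
$\alpha\le\tau+C/\ell\le C(v-M)$. So~\eqref{eq:score} is at least
\[
p(v-M)\left(\frac1\alpha-\frac1{\alpha'}\right)
\ge c\,p\,\frac{v-M}{\alpha}\ge cp\ge c\tau .
\]
As $h_1h_2\ge c$, the claim follows.
\end{proof}

\section{Sample version of the test: proof}\label{sec:sample}

\begin{proof}[Proof (Proposition~\ref{prop:sample})]
Fix an ordering $(x,y,z)$ and drop the gene index. Put $T=T_{xz}$,
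$\lambda=\lambda_{xz}$ and $W=W_{xz}/\lambda^\ell$. We treat $a_{xz}$ and
$b_{xz}$ together by setting
\[
(U,V,\theta_0)=
\begin{cases}
(X_{xz},\ 1,\ \lambda)&\text{if }\theta=a_{xz},\\
(X_{xy},\ X_{zy},\ h_x/h_z)&\text{if }\theta=b_{xz}.
\end{cases}
\]
Then $\widehat\theta=\overline{WU}/\overline{WV}$, where a bar denotes the
average over the $m$ genes.

Given $G$, each $\widehat\rho(B)$ is an average of $|B|$ independent
variables with values in $\{-\frac13,1\}$ and mean $\rho$, so its variance is
at most $1/|B|$. Disjoint blocks are independent given $G$. Hence $W$ is
conditionally independent of $(U,V)$, and
$\E[W\mid G]=(\rho_{xz}/\lambda)^\ell$. It follows that
\[
\theta=\E[WU]/\beta>0,\qquad\text{where }\beta=\E[WV].
\]
Moreover, by~\eqref{eq:wait},
\begin{equation}\label{eq:W2}
\E[W^2\mid G]\le\Bigl(\frac{\rho_{xz}^2+1/\ell}{\lambda^2}\Bigr)^{\ell}
\le\Bigl(e^{-c(T\wedge1)}\bigl(1+C/\ell\bigr)\Bigr)^{\ell}
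\le Ce^{-c\ell(T\wedge1)}.
\end{equation}

\emph{The denominator.} The event $T\le1/\ell$ has probability at least
$1/(2\ell)$. It is determined by time $1$ and leaves at most two of the three
lineages at that time. With conditional probability at least $1-e^{-1}$, only
one remains at time $2$. In that case $\E[W\mid G]\ge c$ and
$\E[V\mid G]\ge c$. Both conditional means are always positive, so
\[
\beta\ge c/\ell .
\]

\emph{The residual.} We claim that
\begin{equation}\label{eq:res}
\bigl|\E[U-\theta_0V\mid G]\bigr|\le C(T+\tau).
\end{equation}
For $\theta=a_{xz}$ the left side is $\lambda-\rho_{xz}\le CT$,
by~\eqref{eq:wait}. For $\theta=b_{xz}$ it is
$h_xh_y|\varphi(t_{xy})-\varphi(t_{zy})|$. By (F2), either $t_{xy}=t_{zy}$ or
both times lie in $[-\tau,t_{xz}]\subseteq[-\tau,T]$. Since $\varphi$ is
$C$-Lipschitz, \eqref{eq:res} follows.

By~\eqref{eq:res}, \eqref{eq:wait} and~\eqref{eq:int},
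\[
|\theta-\theta_0|=\frac{|\E[W(U-\theta_0V)]|}{\beta}
\le C\ell\;\E\bigl[e^{-c\ell T}(T+\tau)\bigr]\le C(\tau+1/\ell).
\]
In particular $\theta\le C$. We have $|V|\le1$, and $U,V$ have conditional
variance at most $1/|B_0|=\ell^{-2}$. Together with~\eqref{eq:res} this gives
\[
\E[(U-\theta V)^2\mid G]\le C(T^2+\tau^2+\ell^{-2}).
\]
Multiplying by~\eqref{eq:W2} and applying~\eqref{eq:int}, we obtain
\[
\E[W^2(U-\theta V)^2]\le\frac{C(\tau^2+\ell^{-2})}{\ell},
\qquad\text{and likewise}\qquad \E[W^2V^2]\le\frac C\ell .
\]

\emph{Chebyshev's inequality.} If $\overline{WV}\ge\beta/2$ and
$|\overline{W(U-\theta V)}|\le\eta\tau\beta/2$, then
$|\widehat\theta-\theta|\le\eta\tau$. The variables $WV$ and $W(U-\theta V)$
have means $\beta$ and $0$, and the genes are independent. Hence
\[
\P\bigl[\,|\widehat\theta-\theta|>\eta\tau\,\bigr]
\le\frac{4\,\E[W^2V^2]}{m\beta^2}
+\frac{4\,\E[W^2(U-\theta V)^2]}{m\beta^2\eta^2\tau^2}
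\le\frac C{\eta^2}\left(\frac\ell m+\frac1{\ell m\tau^2}\right).\qedhere
\]
\end{proof}

\end{document}
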